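\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTLP}{\mathrm{OPT}_{\mathrm{LP}}}
\newcommand{\Istar}{I^{*}}

\title{Minimum witnesses for the configuration-linear-program gap\\
in restricted assignment, with exact gaps\\
through nine jobs and through four machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In restricted assignment each job has a size and a set of machines that may
run it, and the largest machine load is to be minimized. A \emph{witness} is
an instance whose optimum is at least $3/2$ times the value of its
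configuration linear program. Shavit (2026) showed by computer enumeration
that, when sizes are 1 or 2 and each job is allowed on at most two machines,
a witness needs six jobs and four machines, and that there is one six-job
witness, $\Istar$.

We remove both restrictions and sharpen the conclusions. For arbitrary
positive sizes and arbitrary allowed sets, the relaxation has no gap at all
on five or fewer jobs. We classify the six-job instances that have a gap:
they form one explicit family of weightings of the complete graph on four
machines. Up to scaling, relabeling and unusable machines, $\Istar$ is the
only witness among them.

We also determine the worst gap on three machines, exactly $5/4$, and on four
machines, exactly $3/2$, for any number of jobs. On six, seven, eight or nine
jobs and any number of machines, the worst gap is exactly $3/2$. No proof
uses a computer.
\end{abstract}

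\section{Introduction}

Lenstra, Shmoys, and Tardos \cite{LST90} approximated the minimum makespan on
unrelated machines within a factor of 2 by rounding a linear program. For
restricted assignment, Svensson \cite{Svensson11} showed that the stronger
\emph{configuration linear program} has integrality gap below 2. Jansen and
Rohwedder \cite{JR17} lowered his bound to $11/6$, and a seven-job instance of
Jansen, Land, and Maack \cite{JLM16} has gap $3/2$.

Shavit \cite{Shavit26} asked how small an instance of gap $3/2$ can be. He
answered for \emph{two-weight graph balancing}, where sizes lie in $\{1,2\}$
and no job has more than two allowed machines. In that class a six-job,
four-machine instance $\Istar$ is minimum in jobs and in machines, and unique
at six jobs \cite[Theorems 4, 5 and 9]{Shavit26}. The proofs enumerate the
class. They leave open whether other sizes, or larger allowed sets, give a
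smaller witness, a second witness of the same size, or a larger gap at that
size. We show that none of these happens.

\paragraph{Contributions.}
All statements are for restricted assignment with arbitrary positive real
sizes and arbitrary allowed sets.
\begin{enumerate}
\item \textbf{Minimality and uniqueness in the whole model.} Every instance
with at most five jobs has gap 1 (Theorem~\ref{thm:five}). We describe all
six-job instances of gap greater than 1, with both of their optima
(Theorem~\ref{thm:six}). Only the scaled copies of $\Istar$ reach $3/2$
(Corollary~\ref{cor:unique}).
\item \textbf{Exact gaps by machine count.} The worst gap is $5/4$ on three
machines (Theorem~\ref{thm:three}) and $3/2$ on four
(Theorem~\ref{thm:four}). Thus $\Istar$ is a worst instance among all
four-machine instances, however many jobs they have.
\item \textbf{Exact gaps through nine jobs.} No instance with at most nine
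jobs has gap above $3/2$ (Theorem~\ref{thm:nine}). An instance of larger gap
therefore needs at least ten jobs and at least five machines.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{l|cc|ccc}
\hline
 & \multicolumn{2}{c|}{jobs} & \multicolumn{3}{c}{machines}\\
 & at most 5 & 6 to 9 & at most 2 & 3 & 4\\
\hline
worst gap & $1$ & $3/2$ & $1$ & $5/4$ & $3/2$\\
\hline
\end{tabular}
\caption{Exact gaps in restricted assignment. In each column the other
parameter is unrestricted. The two-machine entry is from \cite{EMV26}, and
the lower bound $3/2$ is from \cite{JLM16,Shavit26}.}
\end{table}

\section{Preliminaries}

An instance has a set $M$ of $m$ machines and a set $J$ of $n\ge1$ jobs. Job
$j$ has size $p_j>0$ and a nonempty allowed set $M(j)\subseteq M$. Write
$p(C)$ for the total size of a job set $C$, and $\OPT$ for the least makespan.
Let $N(S)$ be the set of jobs allowed on some machine of $S\subseteq M$. A job
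is \emph{confined to $S$} if $M(j)\subseteq S$, and \emph{pinned} if
$|M(j)|=1$.

A configuration of machine $i$ at threshold $T$ is a set $C\subseteq N(i)$
with $p(C)\le T$. The relaxation has a variable $y_{i,C}\ge0$ for each, and
constraints
\[
\sum_C y_{i,C}=1\quad(i\in M),\qquad
\sum_i x_{ij}=1\quad(j\in J),\qquad\text{where } x_{ij}=\sum_{C\ni j}y_{i,C}.
\]
Its value $\OPTLP$ is the least feasible $T$. The \emph{gap} of the instance
is $\OPT/\OPTLP\ge1$, and a \emph{witness} is an instance of gap at least
$3/2$.

For upper bounds we scale the threshold to 1, fix a feasible $y$, and remove
$i$ from $M(j)$ whenever $x_{ij}=0$. The removal keeps $y$ feasible and
creates no new schedule. We call the result, together with $y$, a
\emph{trimmed} instance. In it, a configuration is \emph{used} on $i$ if
$y_{i,C}>0$, and a \emph{used pair} is a used configuration with two jobs. A
job set \emph{fits} if its size is at most 1, and two jobs \emph{clash} if
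they do not fit together. A schedule is \emph{good} if its makespan is at most
1. A job is \emph{big} if its size exceeds $1/2$, and \emph{small} otherwise.
Every single job fits, and $p(J)\le m$. Two further facts will be used often.
\begin{itemize}
\item[(P1)] A pinned job lies in every used configuration of its machine.
Hence the jobs pinned to $i$, together with any one job of $N(i)$, fit.
\item[(P2)] Let $K$ consist of $|S|$ jobs confined to $S$. If a used
configuration on a machine of $S$ misses $K$, then another one contains two
jobs of $K$. In particular, if the jobs of $K$ clash pairwise, then every used
configuration on $S$ contains one of them.
\end{itemize}
For (P2), note that the configurations on $S$ have total weight $|S|$ and
cover $K$ with total weight $|S|$.

\begin{lemma}[coupling]\label{lem:couple}
In a trimmed instance, let $S\subseteq M$ and $K\subseteq J$, and suppose that
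no used configuration on $S$ contains two jobs of $K$. Then there are a random
assignment $\mu$ of $K$ to allowed machines and random configurations $C_i$,
$i\in S$, such that $C_i$ has distribution $y_{i,\cdot}$ and always
$C_i\cap K=\mu^{-1}(i)$.
\end{lemma}

\begin{proof}
The shares of $K$ satisfy $\sum_i x_{ij}=1$ for $j\in K$ and
$\sum_{j\in K}x_{ij}\le1$ for $i\in S$. This bipartite system is totally
unimodular. So there is a random $\mu$ with $\Pr[\mu(j)=i]=x_{ij}$ that sends
at most one job to each machine of $S$. For $i\in S$, the set $\mu^{-1}(i)$ is
distributed as $C\cap K$ is under $y_{i,\cdot}$. Draw $C_i$ from
$y_{i,\cdot}$ conditioned on $C_i\cap K=\mu^{-1}(i)$.
\end{proof}

An \emph{outcome} is a value of $(\mu,(C_i))$ with positive probability.

\begin{lemma}[exact rounding]\label{lem:exact}
A trimmed instance has a good schedule if $m\le2$. It also has one if
$M=\{a,b,c\}$ and the jobs of $N(b)\cap N(c)$ clash pairwise.
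\end{lemma}

\begin{proof}
In the first case let $a$ be any machine. Apply Lemma~\ref{lem:couple} with
$S=M-a$ and with $K$ the set of jobs allowed on two machines of $S$. The $C_i$
are disjoint. They cover every job not allowed on $a$, since such a job is
pinned or lies in $K$. Give the uncovered jobs to $a$. Their expected size is
$\sum_jp_jx_{aj}\le1$, so some outcome gives a good schedule.
\end{proof}

\section{A family of six-job instances}

\begin{definition}
A \emph{square} has four machines $a,b,c,d$ and six jobs, one allowed on
exactly each pair of these machines. Any further machines are unusable. The
jobs $ab$ and $cd$ are its \emph{diagonals}, and the other four are its
\emph{sides}. Put
\begin{align*}
\lambda&=\max\{p_{ab},\ p_{cd},\ p_{ac}+p_{ad},\ p_{bc}+p_{bd},\
p_{ac}+p_{bc},\ p_{ad}+p_{bd}\},\\
\Lambda&=\min\{p_{ab},p_{cd}\}+\min\{p_{ac},p_{ad},p_{bc},p_{bd}\}.
\end{align*}
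\end{definition}

The instance $\Istar$ is the square with diagonals of size 2 and sides of size
1. It has $\lambda=2$ and $\Lambda=3$. The argument of
\cite[Theorem 1]{Shavit26} extends to all squares.

\begin{proposition}\label{prop:square}
Every square has $\OPTLP\le\lambda$ and
$\Lambda\le\OPT\le\max\{\lambda,\Lambda\}$.
\end{proposition}

\begin{proof}
For the relaxation, each machine puts weight $1/2$ on its diagonal and weight
$1/2$ on its two sides together. In a schedule, the two machines holding the
diagonals are joined by a side, and one of them must take it. So
$\OPT\ge\Lambda$. For the upper bound, assume by symmetry that $ab$ is a
smallest diagonal and $ac$ a smallest side. Put both on $a$, put $cd$ on $c$,
put $bc$ and $bd$ on $b$, and put $ad$ on $d$.
\end{proof}

\subsection{Earlier results, and what is borrowed}

The minimum-witness question and $\Istar$ are due to Shavit \cite{Shavit26}.
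The same graph with the same half-integral solution was used earlier by
Kalaitzis, Svensson, and Tarnawski \cite[Section 5]{KST17} as a gap instance
for weighted completion time.

Encz, Mastrolilli, and Vercesi \cite[Theorem 7]{EMV26} proved that the
relaxation is exact on two machines, so the first case of
Lemma~\ref{lem:exact} is theirs. They note that exactness fails on three
machines, by an identical-machine instance of Kurpisz et al.\ \cite{KMMMVW18},
and they raise the gap of that instance to $1034/1020$. We know of no earlier
determination of the gap on three or on four machines.

Several tools are standard. Treating big and small jobs separately is central
to \cite{Svensson11,JR17}. Sampling a matching of large items first and
configurations afterwards appears in Asadpour and Saberi \cite{AS10}.
Lemma~\ref{lem:critical} is a form of crown reduction \cite{CFJ04}.
Lemma~\ref{lem:complete} follows the technique of pushing unsplittable jobs
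along paths, as in Gairing, L\"ucking, Mavronicolas, and Monien \cite{GLMM10}.
We prove each in the form we need.

\section{Minimality and uniqueness for arbitrary sizes and allowed sets}

Let $\alpha\ge1$. A trimmed instance is \emph{$\alpha$-critical} if there is
no nonempty $S\subseteq M$ such that $N(S)$ can be scheduled on $S$ with
makespan at most $\alpha$. In particular it has $\OPT>\alpha$. We write
\emph{critical} for 1-critical.

\begin{lemma}[reduction]\label{lem:critical}
A trimmed instance with $\OPT>\alpha$ becomes $\alpha$-critical after deleting
suitable machines and jobs. In an $\alpha$-critical instance,
$|N(S)|\ge|S|+1$ for every nonempty $S$. Consequently $S$ can be matched into
$N(S)-j$ for every job $j$.
\end{lemma}

\begin{proof}
If $S$ can schedule $N(S)$ within $\alpha$, delete both, and remove the
deleted jobs from all configurations. The remaining jobs keep their shares, so
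what remains is trimmed. It has no schedule within $\alpha$, since such a
schedule would extend to the whole instance. Repeat as long as possible.

Suppose $S$ is a minimal nonempty set with $|N(S)|\le|S|$. Then $N(S)$ can be
matched into $S$. This is clear for $|S|=1$. Otherwise minimality gives
$|N(S)|=|S|$ and Hall's condition. As single jobs fit, this contradicts
criticality. The last assertion is Hall's theorem.
\end{proof}

In a critical instance, then, $3\le m<n$ by Lemmas~\ref{lem:exact}
and~\ref{lem:critical}, and no set $N(i)$ fits. With (P1) this gives:
\begin{itemize}
\item[(P3)] If $C$ is used on $a$ in a critical instance, then every job
outside $C$ is allowed on a machine other than $a$, and every machine is
allowed some job outside $C$.
\end{itemize}
We write $(A\mid B\mid C)$ for the schedule giving these job sets to $a,b,c$
in order, and similarly for four machines.

\begin{lemma}\label{lem:pairs}
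A critical instance with at most six jobs has exactly six, and each used
configuration has at most two jobs.
\end{lemma}

\begin{proof}
Since $n>m$, some used configuration has at least two jobs. So it suffices to
show that every used configuration misses at least four jobs. Suppose that $C$
is used on $a$ and that $R=J\setminus C$ has at most three jobs.

No two jobs of $R$ are confined to a pair $\{a,b\}$. Such jobs would be
allowed on $b$ by (P3) and would fit by (P2). A third machine would be allowed
the remaining job of $R$ by (P3), completing a good schedule. Now $R$ cannot
be matched into $M-a$, so Hall's theorem and (P3) force $|R|=3$ and
$M=\{a,b,c\}$. We can write $R=\{u,v,w\}$ with $u,w\in N(b)$ and
$v,w\in N(c)$.

Since $R$ has no good schedule on $b$ and $c$, the job $w$ clashes with $u$
and with $v$. By (P2) applied to $R$, the jobs $u$ and $v$ fit. It follows
that $p_w>p_u,p_v$, that $u\notin N(c)$, and that $v\notin N(b)$. Neither $u$
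nor $v$ is pinned, by (P1). Hence
\[
M(u)=\{a,b\},\qquad M(v)=\{a,c\}.
\]
Moreover $C\not\subseteq N(b)$, as otherwise $(u,v\mid C\mid w)$ is good.
Likewise $C\not\subseteq N(c)$. Let $U=C\cap N(b)\cap N(c)$. Since $|C|\le3$,
we have $|U|\le2$. By Lemma~\ref{lem:exact}, two jobs of
$N(b)\cap N(c)=U+w$ fit, so $U$ is nonempty.

\emph{Case $U=\{t\}$.} Here $w$ and $t$ fit. Each of the at most two other
jobs of $C$ has allowed set $\{a\}$, $\{a,b\}$ or $\{a,c\}$, and neither of
the last two occurs twice. A job $j\in C$ with $M(j)=\{a,b\}$ fits with $u$.
Otherwise, by (P2), a used configuration on $b$ containing $w$ would contain
$j$, giving $p_w+p_j\le1<p_u+p_j$. Symmetrically, a job of $C$ with allowed
set $\{a,c\}$ fits with $v$. So if $C$ has a job $j$ with $M(j)=\{a,b\}$, then
$(C-t-j+v\mid u,j\mid w,t)$ is good. The case of $\{a,c\}$ is symmetric. If
all jobs of $C-t$ are pinned, then $(C-t+v\mid u\mid w,t)$ is good by (P1).

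\emph{Case $U=\{t,t'\}$, with $p_t\le p_{t'}$.} Here $C=\{q,t,t'\}$ with $q$
pinned to $a$. Suppose $w$ and $t$ fit. The schedules
$(q,v\mid u,t'\mid w,t)$ and $(q,u\mid w,t\mid v,t')$ are not good, so $t'$
clashes with $u$ and $v$. Then $u,w,t'$ clash pairwise. By (P2), a used
configuration on $c$ containing $v$ contains $w$ or $t'$, which is impossible.
So $w$ clashes with each of $t,t',u,v$.

Next, no used configuration $D\ni u$ has three or more jobs. On $b$ it would
be $\{u,t,t'\}$, and $(q,v\mid D\mid w)$ would be good. On $a$ it would miss
only $w$ and at most two of $v,t,t'$. If it missed two, they would fit, by
(P2) applied to them and $w$. Putting $w$ on $b$ and the other missed jobs on
$c$ would give a good schedule. The same holds for $v$ in place of $u$.

Now count $w$ twice and each other job once, for a total of 7. A used
configuration counts at most 2 on $b$ and on $c$, and at most 3 on $a$. Those
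on $a$ that contain $u$ count only 2, and they have positive weight. So $y$
covers a total of less than 7, a contradiction.
\end{proof}

\begin{theorem}[no gap on five jobs]\label{thm:five}
Every restricted-assignment instance with at most five jobs has
$\OPT=\OPTLP$.
\end{theorem}

\begin{proof}
Otherwise, trimming at threshold $\OPTLP$ and applying
Lemma~\ref{lem:critical} gives a critical instance with at most five jobs,
contrary to Lemma~\ref{lem:pairs}.
\end{proof}

A critical six-job instance has three, four or five machines. We first exclude
three and five.

\begin{lemma}\label{lem:not3}
No critical six-job instance has three machines.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pairs} and counting, every used configuration is a pair. No
job always has the same partner. If one did, the two jobs would lie in exactly
the same used configurations, and we could merge them and apply
Theorem~\ref{thm:five}. Number the jobs so that $p_1\le\dots\le p_6$.

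Suppose 4 and 5 clash. By (P2), each used pair has one job from $\{1,2,3\}$
and one from $\{4,5,6\}$. Jobs 2 and 6 fit, or else 6 is always paired with 1.
Jobs 3 and 5 fit, or else 3 is always paired with 4. So $\{3,6\}$ is the only
pair across the two triples that can clash. The shares of each triple form a
doubly stochastic matrix. By Birkhoff's theorem, any allowed position of one
job extends to a perfect matching of its triple with the machines. If 3 and 6
clash, they are not pinned to the same machine, so the two matchings can be
chosen to separate them. Their union is a good schedule.

Suppose instead that 4 and 5 fit, so any two of $1,\dots,5$ fit. Take any used
pair containing job 6, on a machine $i$. The four other jobs are allowed off
$i$ but cannot be split two and two between the other machines. So three of
them are confined to $i$ and one other machine.

Apply this to a used pair $\{6,t\}$ on $a$, obtaining a triple $X$ confined
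to, say, $\{a,b\}$. Let $t'$ be the remaining job. The set
$N(c)\subseteq\{6,t,t'\}$ contains a used pair and does not fit, so it equals
$\{6,t,t'\}$. Apply the observation again to a used pair on $c$ containing
job 6. The resulting triple is confined to $\{c,i\}$ for some $i\ne c$, and it
contains two jobs of $X$. These two are pinned to $i$, so they form its only
used configuration. Then $N(i)$ fits, a contradiction.
\end{proof}

\begin{lemma}\label{lem:not5}
No critical six-job instance has five machines.
\end{lemma}

\begin{proof}
We claim that for every used pair $P$ there are two machines $d,e$, neither
using any pair, with $N(\{d,e\})=P+z$ for some job $z\notin P$.

Let $P$ be used on $a$, and let $R=J\setminus P$. There is no perfect matching
between $M-a$ and $R$. Take a smallest $S\subseteq M-a$ with
$|N(S)\cap R|<|S|$. By (P3), $|S|$ is 2 or 3. If it is 3, then by minimality
$N(S)\cap R$ has two jobs, and they can be matched into $S$. The other two
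jobs of $R$ are confined to $a$ and the fifth machine, which can take both by
(P2) and (P3). This is a good schedule. So $S=\{d,e\}$, and $N(S)=P+z$ by
Lemma~\ref{lem:critical}. If one of $d,e$ used a pair, the other could take
the third job of $N(S)$ by (P3), contrary to criticality. This proves the
claim.

Fix such $P,a,d,e,z$, and let $b,c$ be the other machines. The three jobs of
$X=J\setminus(P+z)$ are confined to $\{a,b,c\}$. By (P2) some pair
$Q\subseteq X$ is used there. The claim gives machines $d',e'$ with
$N(\{d',e'\})=Q+z'$. Each is allowed at least two jobs, hence a job of $Q$,
and neither uses a pair. Therefore $\{d',e'\}=\{b,c\}$ and $Q$ is used on $a$.
The third job of $X$ is not pinned to $a$, so it is $z'$.

Give $a$ the smaller job of $P$ and the smaller job of $Q$; both are small. By
Lemma~\ref{lem:critical}, the rest of $P+z$ can be matched to $d,e$, and the
rest of $Q+z'$ to $b,c$. This is a good schedule.
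\end{proof}

Call a job \emph{solitary} if it clashes with every other job. In a critical
instance a solitary job is not pinned, since its machine would then be allowed
no other job.

\begin{lemma}\label{lem:solitary}
A critical six-job instance on four machines has exactly two solitary jobs.
Every used configuration is either one of them alone or a pair of other jobs.
\end{lemma}

\begin{proof}
Six jobs are covered by configurations of total weight 4, each with at most
two jobs. So the used pairs have total weight at least 2. Each solitary job
takes up further weight 1. It therefore suffices to rule out that there is at
most one solitary job. Suppose so. Let $s$ be a smallest job. It is not
solitary, and it fits with every other job that is not solitary.

By Theorem~\ref{thm:five}, $J-s$ has a good schedule. We can make it use every
machine. Indeed, match $M$ into $J-s$ by Lemma~\ref{lem:critical}, and while a
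machine is empty, move its matched job to it; no job moves twice. One machine
then holds two jobs and the others hold one each. Since $s$ cannot be added,
\begin{equation}\label{eq:s}
\text{$s$ is pinned, or $M(s)$ consists of two machines, one of which allows
the solitary job.}
\end{equation}
In both cases the pairs used on $M(s)$ have total weight less than 2. So some
pair is used on a machine outside $M(s)$.

\emph{Claim: if a pair $P$ is used on $c\notin M(s)$, then $N(a)=P+s$ for some
machine $a$.}
Let $R=J\setminus(P+s)$. Suppose $R$ could be matched to $M-c$. Then $s$ could
be added: by (P1) if it is pinned, and otherwise on a machine of $M(s)$ not
holding the solitary job. So Hall's condition fails. If some $a\ne c$ is
allowed no job of $R$, then $N(a)=P+s$, because all proper subsets of $P+s$
fit.

Otherwise, by (P3), there are machines $d,e\ne c$ that are each allowed just
one job of $R$, the same job $w$. The other two jobs $u,v$ of $R$ are confined
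to $c$ and the fourth machine $i$. They are allowed on $i$ and fit, by (P3)
and (P2). Put $P$ on $c$ and $u,v$ on $i$. If $s$ were allowed on $d$ or $e$,
we could put it there and $w$ on the other. So $s$ is pinned to $i$. Then $u$
is not pinned to $i$, since otherwise $\{s,u\}$ would be the only used
configuration there, although $v\in N(i)$. Thus $u$, and likewise $v$, is
allowed on $c$. Give $i$ the job $s$ and the larger of $u,v$. Give $c$ the
smaller of $u,v$ and the smaller job of $P$. Match the two remaining jobs of
$N(\{d,e\})=P+w$ to $d,e$. This good schedule is a contradiction, and the
claim follows.

Fix $P,c,a$ and $R$ as in the claim. The set $R$ is confined to $M-a$. By (P2)
some pair $Q\subseteq R$ is used on a machine $b\ne a$. If $b\notin M(s)$, the
claim gives a second machine $a'\in M(s)$ with $N(a')=Q+s$. Neither $a$ nor
$a'$ allows a solitary job, contrary to \eqref{eq:s}. Hence $M(s)=\{a,b\}$,
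and by \eqref{eq:s} the third job $z$ of $R$ is solitary.

Let $d$ be the fourth machine. If $z\in N(d)$, then $(s\mid Q\mid P\mid z)$ is
good. Otherwise $z\in N(c)$, as $z$ is not pinned, and
$\emptyset\ne N(d)\subseteq P\cup Q$. Start from
$(P\mid Q\mid z\mid\emptyset)$, move one job of $N(d)$ to $d$, and put $s$ in
its place. This schedule is good, a contradiction.
\end{proof}

\begin{theorem}[all six-job instances with a gap]\label{thm:six}
A restricted-assignment instance with six jobs has $\OPT>\OPTLP$ if and only
if it is a square with $\lambda<\Lambda$. In that case $\OPTLP=\lambda$ and
$\OPT=\Lambda$.
\end{theorem}

\begin{proof}
Let $\OPT>\OPTLP=1$. Trim, and reduce to a critical instance. By
Lemmas~\ref{lem:pairs}, \ref{lem:not3}, \ref{lem:not5}
and~\ref{lem:solitary}, it keeps all six jobs and has four machines and two
solitary jobs. Call the other jobs $1,2,3,4$, and write
$\bar P=\{1,2,3,4\}\setminus P$. Adding the covering constraints of a pair $P$
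and subtracting those of $\bar P$ shows that $P$ and $\bar P$ have the same
total weight. So the complement of a used pair is used.

An \emph{arrangement} puts the two solitary jobs on distinct allowed machines,
and leaves the other two machines \emph{free}. Apply Lemma~\ref{lem:couple} to
the solitary jobs, with $S=M$. It shows that each machine using a pair is free
in some arrangement whose other free machine also uses a pair. Whenever an
arrangement leaves free a machine $a$ using a pair $P$ and a machine $c$ using
a pair $Q$, we have:
\begin{enumerate}
\item[(i)] $Q\ne\bar P$;
\item[(ii)] no machine uses both $\bar P$ and $\bar Q$, and in particular
$Q\ne P$.
\end{enumerate}
A failure of (i) is a good schedule. For (ii), suppose $b$ uses both. By (i),
$b\ne a,c$, and an arrangement leaving $b$ free occupies $a$ and $c$. The
given arrangement has a solitary job on the fourth machine. Keep it there, and
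place the other solitary job as in the arrangement leaving $b$ free. Now $b$
is free together with $a$ or $c$, contrary to (i).

Fix such an arrangement. By (i) and (ii) we may take $P=\{1,2\}$ and
$Q=\{1,3\}$. The pair $\{3,4\}$ is used on some machine $b$, and $b\ne c$ by
(i). Also $b\ne a$, since otherwise $a$ could take $\{2,4\}=\bar Q$ while $c$
takes $Q$. Likewise $\{2,4\}$ is used on some $d\ne a,c$, and $d\ne b$ by
(ii). Let $z$ and $z'$ be the solitary jobs that the arrangement puts on $b$
and $d$. By (i), no arrangement leaves $\{a,b\}$ or $\{c,d\}$ free. So
$z'\notin N(a)$ and $z\notin N(c)$. An arrangement leaving $b$ free must
occupy $a$, so $z\in N(a)$. Similarly $z'\in N(c)$. Thus, in the original
instance, the allowed sets of $z,z',1,2,3,4$ contain respectively
\[
\{a,b\},\quad\{c,d\},\quad\{a,c\},\quad\{a,d\},\quad\{b,c\},\quad\{b,d\}.
\]

No job has a further allowed machine in the original instance. A job allowed
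outside $\{a,b,c,d\}$ could go there, and Theorem~\ref{thm:five} would
schedule the other five on $a,b,c,d$. Up to the symmetries of the square, two
possibilities remain. If $z$ is allowed on $c$, then
$(1,2\mid 3,4\mid z\mid z')$ is good. If job 1 is allowed on $b$, then
$(z\mid 1,3\mid z'\mid 2,4)$ is good.

So the instance is a square. Its diagonals are solitary and the two sides at
each machine fit, whence $\lambda\le1<\Lambda$. Proposition~\ref{prop:square}
now gives $\OPTLP=\lambda$ and $\OPT=\Lambda$.

Conversely, a square with $\lambda<\Lambda$ has a gap by
Proposition~\ref{prop:square}. That inequality makes both diagonals strictly
larger than every side. So the diagonals are the ones found above, and the two
formulas hold.
\end{proof}

\begin{corollary}[minimality and uniqueness]\label{cor:unique}
In restricted assignment, the only witness with at most six jobs is $\Istar$,
up to scaling, relabeling and unusable machines.
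\end{corollary}

\begin{proof}
By Theorems~\ref{thm:five} and~\ref{thm:six}, such a witness is a square with
$\Lambda\ge3\lambda/2$. Each diagonal is at most $\lambda$ and the smallest
side is at most $\lambda/2$. So both diagonals equal $\lambda$ and every side
is at least $\lambda/2$. Adjacent sides sum to at most $\lambda$, so all sides
equal $\lambda/2$.
\end{proof}

\section{Exact gaps by machine count}

From here on, outcomes refer to Lemma~\ref{lem:couple} with $S=M$ and with $K$
the set of big jobs. An outcome covers each big job exactly once. It covers
each small job once in expectation.

\subsection{Three machines}

We state the upper bound in a form that Section~\ref{sec:nine} can reuse.

\begin{lemma}\label{lem:three}
Suppose all small jobs of a trimmed instance are confined to three machines
$a,b,c$. Then some schedule has makespan at most $5/4$ and at most one big job
on each machine.
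\end{lemma}

\begin{proof}
Choose an outcome in which the total size of the small jobs in $C_a,C_b,C_c$,
counted with multiplicity, is at least its expectation. That expectation is
the total size of all small jobs. Pin each big job to the machine the outcome
gives it, and set aside the other machines with their big jobs. Allowed sets
below are those after pinning. The remaining job set $J'$ satisfies
$p(J')\le p(C_a)+p(C_b)+p(C_c)$. Hence
\begin{equation}\label{eq:two}
p(J'\setminus C_i)\le2\qquad(i=a,b,c).
\end{equation}
Each $C_i$ consists of jobs allowed on $i$ and contains all jobs pinned to
$i$.

For $i\ne k$ let $X_{ik}$ be the set of jobs of $J'\setminus C_i$ confined to
$\{i,k\}$. Each has allowed set $\{k\}$ or $\{i,k\}$. Draw an arc $i\to k$ if
$p(X_{ik})>1$. There is no path $i\to k\to\ell$ through three distinct
machines, because $X_{ik}$ and $X_{k\ell}$ would be disjoint subsets of
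$J'\setminus C_i$, contrary to \eqref{eq:two}. If every machine had an
outgoing arc, there would be such a path: the arcs would contain a 3-cycle, or
a 2-cycle entered from the third machine. So some machine, say $a$, has no
outgoing arc.

Give $C_a$ to $a$, $X_{ab}$ to $b$ and $X_{ac}$ to $c$. All loads are at most
1. The remaining jobs are allowed on both $b$ and $c$, and so are small. Add
them one at a time to the less loaded of these two machines. By
\eqref{eq:two}, the machine receiving job $j$ reaches at most
$(2-p_j)/2+p_j\le5/4$.
\end{proof}

\begin{theorem}[three machines]\label{thm:three}
Every restricted-assignment instance on three machines has gap at most $5/4$.
An instance with eight jobs, each allowed on at most two machines, attains
this value.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:three}. For the lower bound take these jobs.
\begin{center}
\begin{tabular}{l|cccccc}
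\hline
job & $u,u'$ & $v,v'$ & $w$ & $z$ & $q_b$ & $q_c$\\
size & 2 & 1 & 1 & 3 & 1 & 1\\
allowed set & $\{a,b\}$ & $\{b,c\}$ & $\{a,c\}$ & $\{a,c\}$ & $\{b\}$ & $\{c\}$\\
\hline
\end{tabular}
\end{center}
Put weight $1/2$ on each of the configurations
\[
a:\ \{u,u'\},\ \{w,z\};\qquad
b:\ \{q_b,u,v\},\ \{q_b,u',v'\};\qquad
c:\ \{q_c,z\},\ \{q_c,v,v',w\}.
\]
Each has size 4 and each job appears twice, so $\OPTLP\le4$. The total size is
12, so a schedule of makespan at most 4 would load every machine to exactly 4.
Machine $b$ would need size 3 from $u,u',v,v'$, hence exactly one of $u,u'$.
Machine $a$ would take the other and need size 2 from $w,z$, which is
impossible. So $\OPT\ge5$.
\end{proof}

\subsection{Four machines}

A \emph{placement} $\mu$ assigns the big jobs of a trimmed instance to
distinct allowed machines. These machines are \emph{occupied}, and the others
are \emph{open}. Every outcome includes a placement. For $S\subseteq M$ let
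$B_\mu(S)$ be the total size of the big jobs placed in $S$, and let
$\sigma(S)$ be the total size of the small jobs confined to $S$. Call $S$
\emph{bad} for $\mu$ if
\[
B_\mu(S)+\sigma(S)>|S|+\tfrac12 .
\]

\begin{lemma}[completing a placement]\label{lem:complete}
A placement with no bad set extends to a schedule of makespan at most $3/2$.
\end{lemma}

\begin{proof}
Given an assignment of the small jobs, let $L_0$ be the set of machines with
load above $3/2$. Let $L_{t+1}$ consist of the machines outside
$L_0\cup\dots\cup L_t$ that allow some small job now on $L_t$. Let $n_t$ count
the small jobs on $L_t$. Choose the assignment that minimizes
$(n_0,\dots,n_{m-1})$ lexicographically, and suppose $L_0\ne\emptyset$.

Every small job on $S=\bigcup_tL_t$ is confined to $S$. As $S$ is not bad,
some machine $i\in L_t$ with $t\ge1$ has load at most 1. Move to $i$ a small
job from $L_{t-1}$ that it allows. Its load stays at most $3/2$. If $t=1$,
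then $n_0$ decreases. If $t>1$, then $L_0,\dots,L_{t-1}$ and
$n_0,\dots,n_{t-2}$ are unchanged, and $n_{t-1}$ decreases. Both contradict
the choice.
\end{proof}

\begin{theorem}[four machines]\label{thm:four}
Every restricted-assignment instance on four machines has gap at most $3/2$.
The instance $\Istar$ attains this value.
\end{theorem}

\begin{proof}
Take a trimmed instance with $k$ big jobs and total size $W\le4$. By
Lemma~\ref{lem:complete} we may suppose, for a contradiction, that every
placement has a bad set. Single machines are never bad, by (P1), and $M$ is
never bad. So bad sets are pairs or triples of machines.

Let $\beta(S)$ be the expectation of $B_\mu(S)$ over outcomes. The fractional
load of $S$ is at most $|S|$, so
\begin{equation}\label{eq:frac}
\beta(S)+\sigma(S)\le|S|,\qquad\text{and hence}\qquad
B_\mu(S)>\beta(S)+\tfrac12\ \text{ if $S$ is bad for $\mu$.}
\end{equation}
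In particular a bad set contains an occupied machine.

\emph{Bad pairs.} For a placement $\mu$ define the \emph{room} of machine $i$
as $r_i=1-B_\mu(\{i\})-\sigma(\{i\})$, and put $r(S)=\sum_{i\in S}r_i$. By
(P1), $0\le r_i\le1$. An occupied machine has $r_i<1/2$. The \emph{pool} of a
pair $S$ is the set of small jobs with allowed set exactly $S$; let $\pi(S)$
be its size. Then $S$ is bad exactly when $\pi(S)>r(S)+1/2$.

Let $F$ be the family of pairs that are bad for at least one placement. Each
has $\pi(S)>1/2$. All pools together have size at most $r(M)$, since $W\le4$.
So if the pair $S$ is bad for $\mu$, then
\[
\frac{|F|-1}{2}\le\sum_{S'\in F,\ S'\ne S}\pi(S')<r(M\setminus S)-\frac12 .
\]
It follows that
\begin{equation}\label{eq:F}
|F|\le3,\text{ and if $|F|=3$, both machines outside a bad pair are open.}
\end{equation}

For an outcome and a pair $S=\{a,b\}$, let $g_{i,S}$ be the size of the part
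of the pool of $S$ that lies in $C_i$. Put $H_S=\pi(S)-g_{a,S}-g_{b,S}$. This
has expectation 0. We have $\sum_{S\ni i}g_{i,S}\le r_i$ by (P1), and
$g_{b,S}\le\pi(S)$. Therefore
\begin{equation}\label{eq:H}
H_S\ge-g_{a,S},\qquad\text{and}\qquad
H_S>\tfrac12+r_a-g_{a,S}\ge\tfrac12\ \text{ if $S$ is bad.}
\end{equation}

\emph{Bad triples.} Let $\nu(d)$ be the total size of the small jobs allowed
on $d$, and put $D=\{d:\nu(d)<W-7/2\}$. The triple $M-d$ is bad exactly when
$B_\mu(\{d\})+\nu(d)<W-7/2$, that is, when $d\in D$ and $d$ is open. A machine
of $D$ has $\nu(d)<1/2$, so it lies in no pair of $F$.

For an outcome put $Z=W-\sum_ip(C_i)$. This too has expectation 0. Always
$Z\ge W-4$, and $Z\ge W-3-\nu(d)$ if $d$ is open. Hence
\begin{equation}\label{eq:Z}
Z>-\tfrac12\ \text{ if $D\ne\emptyset$},\qquad\text{and}\qquad
Z>\tfrac12\ \text{ if some triple is bad.}
\end{equation}

A family of pairs has a common machine, is a triangle, or contains two
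disjoint pairs. We take these cases in turn, counting $F=\emptyset$ in the
first.

\emph{Case 1: all pairs of $F$ contain a machine $a$.} Put
$H=\sum_{S\in F}H_S$. By \eqref{eq:H}, $H\ge-r_a$ always, and $H>1/2$ when
some pair is bad. Since $H$ has expectation 0, some outcome has no bad pair.
It has a bad triple, so $D\ne\emptyset$.

Take a first outcome with $Z\le0$. By \eqref{eq:Z} it has no bad triple, so it
occupies all of $D$. It has a bad pair $\{a,b\}$, which contains a further
occupied machine. Thus $k\ge|D|+1$, and $a\notin D$.

Take a second outcome with $H+Z\le0$. It has no bad pair, since $Z>-1/2$. So
some $d\in D$ is open, and $r_a\ge-H\ge Z>1/2$. Hence $a$ is open too, and
$\sigma(\{a\})<1/2$. With two machines open we get $k\le2$. So $k=2$ and
$D=\{d\}$.

In the first outcome, then, $\{a,b\}$ holds just one big job, so
$\sigma(\{a,b\})>3/2$. By \eqref{eq:frac}, $\beta(\{a,b\})<1/2$. So some third
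outcome leaves $a$ and $b$ open, and occupies $d$ and the fourth machine $c$.
It has no bad triple. Its bad pair contains $a$ and an occupied machine, but
not $d$, and so is $\{a,c\}$. Hence $\sigma(\{a,c\})>3/2$, and
\[
\sigma(\{a,b,c\})\ge\sigma(\{a,b\})+\sigma(\{a,c\})-\sigma(\{a\})>\tfrac52 .
\]
But $\{a,b,c\}$ always holds a big job, so $\beta(\{a,b,c\})>1/2$. This
contradicts \eqref{eq:frac}.

\emph{Case 2: $F$ is the triangle on $a,b,c$.} Every placement leaves the
fourth machine $d$ open: by \eqref{eq:F} if it has a bad pair, and because
$D\subseteq\{d\}$ if it has a bad triple. So
$B_\mu(\{a,b,c\})=\beta(\{a,b,c\})$ for every $\mu$. By \eqref{eq:frac}, the
three pools then have total size at most $r_a+r_b+r_c$. For a placement making
$\{a,b\}$ bad, this gives the contradiction
$1<\pi(\{a,c\})+\pi(\{b,c\})<r_c-1/2$.

\emph{Case 3: $F$ contains disjoint pairs $S$ and $S'$.} These cover $M$, so
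$D=\emptyset$ and every placement has a bad pair.

Suppose $k\ge3$. At most one machine is open, so $F=\{S,S'\}$ by \eqref{eq:F}.
Each of $S,S'$ contains an occupied machine, so $H_S,H_{S'}>-1/2$ by
\eqref{eq:H}. In every outcome one of the two exceeds $1/2$. Their sum is then
always positive, although its expectation is 0.

Suppose $k\le2$. Let $\mu$ be any placement making $S$ bad, and $\mu'$ any
placement making $S'$ bad. By \eqref{eq:frac}, and since the total size of the
big jobs is fixed,
\[
B_\mu(S)-B_{\mu'}(S)=B_{\mu'}(S')-B_\mu(S')>1 .
\]
So $k=2$, and a placement making $S$ or $S'$ bad occupies both machines of
that pair. Now place one big job as in $\mu$ and the other as in $\mu'$. The
two ways of doing this occupy two complementary pairs, different from $S$ and
$S'$. As $|F|\le3$, one of them occupies a pair $L\notin F$. For that
placement neither $S$ nor $S'$ is bad, so a third member of $F$ is bad. By
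\eqref{eq:F} that member is $L$, a contradiction.

Finally, $\Istar$ has gap $3/2$ by Theorem~\ref{thm:six}.
\end{proof}

\section{No gap above 3/2 through nine jobs}\label{sec:nine}

After Theorem~\ref{thm:four}, an instance with few jobs and a large gap must
have nearly as many machines as jobs. A matching argument then applies.

\begin{theorem}[six to nine jobs]\label{thm:nine}
Every restricted-assignment instance with at most nine jobs has gap at most
$3/2$. This value is attained with six, seven, eight and nine jobs.
\end{theorem}

\begin{proof}
For attainment, add to $\Istar$ unit jobs pinned to new machines, one on each.

For the bound, suppose by Lemma~\ref{lem:critical} that some $3/2$-critical
instance has $n\le9$. By Lemma~\ref{lem:exact} and Theorems~\ref{thm:three}
and~\ref{thm:four}, it has $m\ge5$, so $n-m\le4$. If $N(S)$ contains a small
job $j$, then
\begin{equation}\label{eq:surplus}
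|N(S)|\ge|S|+2 .
\end{equation}
Otherwise we could match $N(S)-j$ with $S$ and add $j$ to an allowed machine
of $S$, staying within $3/2$.

Give each machine two slots, one for any allowed job and one for an allowed
small job. Put the pinned small jobs on their machines without using a slot.
If all other jobs could be matched to slots, every load would be at most
$1+1/2$ by (P1). So Hall's theorem gives a set $X$ of those jobs with
\[
|X|\ge|A|+|A'|+1,
\]
where $A$ is the set of machines allowing a job of $X$, and $A'$ is the set of
machines allowing a small job of $X$. A placement exists, so $X$ contains a
small job. That job is not pinned, so $|A'|\ge2$.

Let $S=M\setminus A$, let $Y$ be the set of small jobs outside $X$, and put
$e=|N(S)\cup Y|-|S|$. The sets $X$ and $N(S)\cup Y$ are disjoint, so
$n\ge m+|A'|+1+e$. Thus $|A'|+e\le3$ and $e\le1$. By \eqref{eq:surplus},
$N(S)$ contains no small job, so it is disjoint from $Y$. As
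$|N(S)|\ge|S|$, we get $e\ge|Y|$. Hence $|A'|+|Y|\le3$.

If all small jobs are confined to $A'$, then Lemma~\ref{lem:three} gives
makespan at most $5/4$. Otherwise $Y$ is a single job $j$, allowed on some
machine $i\notin A'$. Apply Lemma~\ref{lem:three} to the instance without $j$.
Machine $i$ receives at most one big job and no small job. Adding $j$ there
keeps the makespan at most $3/2$. Both cases contradict criticality.
\end{proof}

\section{Discussion}

The minimality and uniqueness of $\Istar$ do not depend on the class in which
it was found. In all of restricted assignment, six jobs are needed for any
gap, the complete graph on four machines is the only structure that produces
one with six, and $\Istar$ is its only worst weighting up to scale. The
assumption that a job has the same size on all its machines cannot be dropped:
as \cite{Shavit26} observes, a construction of Verschae and Wiese \cite{VW14}
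reaches $3/2$ with five jobs on unrelated machines.

The counts of witnesses at seven, eight and nine jobs in \cite{Shavit26}
remain specific to two-weight graph balancing. Theorem~\ref{thm:nine} shows
that those witnesses have the largest gap possible at their size in the whole
model, but it does not list the other instances that tie them.

Our results do not bound the gap when both the number of jobs and the number
of machines are unrestricted. The first cases they leave undecided are five
machines and ten jobs. By Theorems~\ref{thm:five}, \ref{thm:six}
and~\ref{thm:three}, the smallest three-machine instance with a gap has seven
or eight jobs; we have not determined which.

\end{document}
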